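\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\post}{\pi_{n,\beta}(\dd\theta|Z_1^n)}
\allowdisplaybreaks

\begin{document}
\title{\bf On the exact minimax concentration of fractional posteriors in sparse logistic regression with arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fractional posteriors in logistic regression with $n$ observations, $d$ random covariates and an $s$-sparse coefficient vector. For an explicit prior built from the observed covariates, we bound the posterior $\alpha$-R\'enyi loss with exponentially high probability. Nothing is assumed about the distribution of the covariates or the size of the coefficients, and $s$ is unknown. The bound has the minimax order $s\log(d/s)/n$ when $d\ge n$. We also prove a lower bound for all estimators of the coefficients. When $n/s\to\infty$ and $\log(n/s)=o(\log(d/s))$, the two bounds agree in their leading constant: the minimax risk is asymptotically $(1-\alpha)^{-1}\min\{s\log(d/s)/n,\ \alpha\log2\}$, and the fractional posterior attains it. After a change in the prior on the model size, the same is true of the ordinary posterior. Bounds under misspecification and for the misclassification excess risk follow.
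\end{abstract}

\section{Introduction}

Logistic regression is a basic model for binary classification. When the number $d$ of covariates exceeds the sample size $n$, it is usually assumed that only $s$ coefficients are nonzero. The benchmark for estimation is then the rate $s\log(d/s)/n$, which penalized likelihood methods reach under boundedness conditions \cite{abramovich}.

Bayesian procedures for this model are analysed in \cite{jiang,atchade,ray,jeong} and more recently in \cite{lee,lilu}. These works either treat the design as fixed or restrict the covariates or the signal. Fractional posteriors, in which the likelihood is raised to a power $\alpha\in(0,1)$, need fewer conditions, because their concentration follows from a lower bound on the marginal likelihood \cite{zhang,bpy,alquier}.

Our starting point is the main theorem of Mai \cite[Theorem 3.1 and Corollary 3.1]{mai}. It concerns a scaled Student prior on an $\ell_1$-ball of radius $C_1$, a true parameter $\theta_0$ inside this ball, and a random design with $\E\|X_1\|_2^2<\infty$. It states that, with probability at least $1-2/(n\bar\varepsilon_n)$, the fractional posterior mean of the R\'enyi divergence $D_\alpha(P_\theta,P_{\theta_0})$ is at most
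\begin{equation}\label{eq_mai}
\frac{2(1+\alpha)}{1-\alpha}\,\bar\varepsilon_n,
\qquad
\bar\varepsilon_n=\frac{2\E\|X_1\|_2\ \vee\ 4s\log(C_1n\sqrt d/s)}{n}.
\end{equation}
The dependence on the design can be severe. For standard Gaussian covariates, $\bar\varepsilon_n$ does not tend to zero once $d\ge n^2$.

Bounds free of the design and of $\|\theta_0\|$ are known for other procedures. The $\rho$-estimators of Baraud and Chen \cite{baraud} and Chen \cite{chen} have squared Hellinger risk of order $s\{\log(ed/s)+\log(en/s)\}/n$, with large numerical constants. Qian, Rakhlin and Zhivotovskiy \cite{qian} use design-dependent priors to obtain an expected excess logarithmic loss of order $d\log(n)/n$ for a predictor outside the model. Chardon, Pathak and Zhivotovskiy \cite{chardon} determine the worst-case order of the likelihood ratio statistic. To our knowledge, the leading constant of the minimax risk over arbitrary designs has not been identified.

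We make two contributions. First, with a different prior, we replace \eqref{eq_mai} by
\[
\frac{s\log(60nd/s^2)+\log 2+t}{(1-\alpha)(n-K)}
\qquad\text{with probability at least }1-e^{-t}.
\]
Here $K\le n/4$ is explicit, and $K=o(n)$ when $d/n\to\infty$. This holds for every design distribution and every $s$-sparse $\theta_0$, and a version of it covers the ordinary posterior. Second, we prove that no estimator of $\theta_0$ can improve the coefficient $1/\{(1-\alpha)n\}$ of either $s\log(d/s)$ or $t$. The fractional posterior is therefore asymptotically minimax, constant included, when $n/s\to\infty$ and $\log(n/s)=o(\log(d/s))$. Under the weaker conditions $n/s\to\infty$ and $d/n\to\infty$, it is asymptotically within a factor two of the minimax risk.

The upper bound rests on a deterministic inequality between the marginal likelihood and the maximized likelihood. We prove it by locating a vertex of a random polyhedron, so that no neighbourhood of $\theta_0$ has to be measured. The lower bound uses a design under which every linear predictor behaves like one randomly chosen covariate.

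Section \ref{sc_model} describes the model and the prior. Section \ref{sc_conc} contains the concentration theorem, the lower bound and the misspecified case. Section \ref{sc_class} treats classification, and Section \ref{sc_disc} discusses what remains open. All proofs are in Appendix \ref{sc_proofs}.

\section{Model and method}\label{sc_model}

\subsection{Notations and definitions}

Let $\sigma(u)=1/(1+e^{-u})$. Given a probability measure $Q$ on $\R^d$ and $\theta\in\R^d$, let $P_\theta$ be the law of $(X,Y)\in\R^d\times\{-1,1\}$ under which
\[
X\sim Q,\qquad p_\theta(y|x):=P_\theta(Y=y\,|\,X=x)=\sigma(yx^\top\theta).
\]
Unless stated otherwise, the observations $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d.\ from $P_{\theta_0}$, and both $Q$ and $\theta_0$ are unknown. We write $Z_1^n$ for the sample, $\|\theta\|_0$ for the number of nonzero entries of $\theta$, and $[n]=\{1,\dots,n\}$.

The likelihood is $L_n(\theta)=\prod_{i}\sigma(Y_iX_i^\top\theta)$. For a prior $\pi$ and $\beta\in(0,1]$, put
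\[
\post\propto L_n(\theta)^\beta\,\pi(\dd\theta).
\]
For probability measures $P,R$ with densities $p,r$ and for $\alpha\in(0,1)$, the R\'enyi divergence and the squared Hellinger distance are
\[
D_\alpha(P,R)=\frac1{\alpha-1}\log\int p^\alpha r^{1-\alpha},
\qquad
H^2(P,R)=\int(\sqrt p-\sqrt r)^2 .
\]
The Kullback--Leibler divergence is denoted by $\mathcal K(P,R)$.

Throughout, $\alpha$ is the order of the loss and $\beta\in[\alpha,1]$ is the power of the likelihood. The case $\beta=\alpha$ is the fractional posterior considered in \cite{mai}, and $\beta=1$ is the ordinary posterior.

\subsection{Prior specification}

Let $\varphi(0)=0$ and, for $1\le k\le n\wedge d$,
\[
\varphi(k)=k\log\frac{60\,nd}{k^2}.
\]
The function $\varphi$ is increasing. Since $8e^2<60$,
\begin{equation}\label{eq_count}
8^k\binom nk\binom dk\le e^{\varphi(k)} .
\end{equation}
The largest model size allowed by the prior is
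$K=\max\{k\in\{0,\dots,n\wedge d\}:\varphi(k)\le n\}$. It satisfies
\begin{equation}\label{eq_K}
K\le\frac n{\log\{60(1\vee d/n)\}}\le\frac n4 .
\end{equation}

Take a set of variables $S\subset[d]$ and a set of observations $I\subset[n]$ with $|S|=|I|=k\ge1$. Suppose that the matrix $X_{I,S}=(X_{ij})_{i\in I,j\in S}$ is invertible. Draw independent uniform variables $U_i$ on $(0,1)$, and let $\pi_{S,I}$ be the law of the unique vector $\theta$ supported in $S$ such that
\[
\sigma(X_i^\top\theta)=U_i,\qquad i\in I .
\]
On $\R^S$, this law has density $|\det X_{I,S}|\prod_{i\in I}\sigma'(X_i^\top\theta)$. If $X_{I,S}$ is singular, let $\pi_{S,I}$ be the zero measure. Our prior is
\begin{equation}\label{eq_prior}
\pi\ \propto\ \sum_{k=0}^K2^{-k-1}e^{-(\beta/\alpha-1)\varphi(k)}\,\pi_k,
\qquad
\pi_0=\delta_0,\quad
\pi_k=\binom dk^{-1}\binom nk^{-1}\sum_{|S|=|I|=k}\pi_{S,I}.
\end{equation}
It uses the covariates but not the labels. For $\beta=\alpha$ the exponential factor disappears, and one prior serves all $\alpha$ with no parameter to tune.

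Each $\pi_{S,I}$ is a conditional means prior in the sense of Bedrick, Christensen and Johnson \cite{bedrick}. Averaging over minimal sets of observations is familiar from intrinsic Bayes factors \cite{berger} and generalized fiducial inference \cite{hannig}. The use of a stronger complexity penalty in place of tempering goes back to Barron and Cover \cite{barron}; see also \cite{zhang}.

\begin{rmk}
A prior that ignores the covariates cannot give a bound that is uniform in $(Q,\theta_0)$. Fix such a prior, take $X=ce_1$ almost surely and $\theta_0=e_1/c$, where $e_1$ is the first basis vector, and let $c\to0$. Then $L_n(\theta)\to2^{-n}$ for each $\theta$, so the posterior density with respect to the prior tends to one. Also, $D_\alpha(P_\theta,P_{\theta_0})$ tends to the divergence between Bernoulli laws with means $1/2$ and $\sigma(1)$. By Fatou's lemma, the worst-case risk is at least this positive constant for every $n$.
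\end{rmk}

\section{Concentration results}\label{sc_conc}

From now on $\pi_{n,\beta}$ is computed from the prior \eqref{eq_prior}. For an integer $0\le s\le n\wedge d$ and $t\ge0$, put
\[
\Lambda_s=\log2+\min\{\varphi(s),\ \alpha n\log2\},
\qquad
\varepsilon_n(t)=\frac{\Lambda_s+t}{(1-\alpha)(n-K)} .
\]

\subsection{Results on the distribution}

We begin with the main theorem.

\begin{thm}\label{thm_main}
Let $\alpha\in(0,1)$ and $\beta\in[\alpha,1]$. For every $Q$ and every $\theta_0$ with $\|\theta_0\|_0\le s\le n\wedge d$,
\begin{equation}\label{eq_expmoment}
\E\int\exp\big\{(1-\alpha)(n-K)D_\alpha(P_\theta,P_{\theta_0})\big\}\,\post\le e^{\Lambda_s}.
\end{equation}
Consequently, for every $t\ge0$,
\begin{equation}\label{eq_main}
\Prob\left[\int D_\alpha(P_\theta,P_{\theta_0})\,\post\le\varepsilon_n(t)\right]\ge1-e^{-t},
\end{equation}
and $\E\int D_\alpha(P_\theta,P_{\theta_0})\,\post\le\varepsilon_n(0)$.
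\end{thm}

\begin{rmk}
To compare with \eqref{eq_mai}, let $s\ge1$, $n\ge8$ and $C_1\ge1$. Then $\varphi(s)\le n\bar\varepsilon_n$. Taking $t=n\bar\varepsilon_n/2-\log2$ in \eqref{eq_main} gives the radius $2\bar\varepsilon_n/(1-\alpha)$ with failure probability $2e^{-n\bar\varepsilon_n/2}$, in place of $2/(n\bar\varepsilon_n)$. Neither the moment condition nor the bound on $\|\theta_0\|_1$ is needed. When $d\ge n\ge60s$ we have $\varphi(s)\le3s\log(d/s)$, so the rate is $s\log(d/s)/n$ for all designs.
\end{rmk}

The usual comparisons between divergences give a bound in Hellinger distance.

\begin{cor}\label{cor_hellinger}
In the setting of Theorem \ref{thm_main}, with probability at least $1-e^{-t}$,
\[
\int H^2(P_\theta,P_{\theta_0})\,\post\le h_n(t):=\frac{\Lambda_s+t}{\min(\alpha,1-\alpha)\,(n-K)} .
\]
The expectation of the left-hand side is at most $h_n(0)$.
\end{cor}

\begin{rmk}
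The closest design-free bound that we know is \cite[Theorem 1]{chen}, for a penalized $\rho$-estimator and the loss $H^2/2$. There the coefficient of $n^{-1}\log\binom ds$ is $5013.2$, and that of $n^{-1}s\log(n/s)$ exceeds $10^6$. For the same loss and $\alpha=1/2$, both coefficients in Corollary \ref{cor_hellinger} are $n/(n-K)\le4/3$. The $\rho$-estimator has a stronger robustness property, since its approximation term is measured in Hellinger distance.
\end{rmk}

\subsection{Results on optimality}

By an \emph{estimator} we mean any Markov kernel $\rho(\dd\theta|Z_1^n)$ from the sample to $\R^d$. This includes all point estimators, sparse or not, and all posteriors. An estimator may depend on $s$, $\alpha$ and $t$. Put
\[
\psi_n(t)=\frac1{1-\alpha}\min\left\{\frac{s\log(d/s)+t}{n},\ \alpha\log2\right\}.
\]

\begin{thm}\label{thm_lower}
For every $\eta\in(0,1)$ there is $M<\infty$, depending only on $\eta$, with the following property. Let $s\ge1$, $n\wedge d\ge Ms$, $\alpha\in(0,1)$ and $t\ge0$. For every estimator $\rho$, there are a compactly supported $Q$ and a vector $\theta_0$ with $\|\theta_0\|_0=s$ such that
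\[
\Prob\left[\int D_\alpha(P_\theta,P_{\theta_0})\,\rho(\dd\theta|Z_1^n)\ge(1-\eta)\psi_n(t)\right]\ge(1-\eta)e^{-t}.
\]
\end{thm}

\begin{rmk}
The proof uses a finite family of pairs $(Q,\theta_0)$ that does not depend on $\rho$. By rescaling $X$, we may give $\|\theta_0\|_1$ any prescribed positive value. The lower bound thus also applies to the class of models considered in \cite{mai}. It shows in addition that the factor $1/(1-\alpha)$, which appears in the general theory of \cite{bpy,alquier}, cannot be avoided by any estimator in this problem.
\end{rmk}

Define the worst-case risk and the minimax risk by
\[
\mathcal R(\rho)=\sup_{Q}\ \sup_{\|\theta_0\|_0\le s}\ \E\int D_\alpha(P_\theta,P_{\theta_0})\,\rho(\dd\theta|Z_1^n),
\qquad
\mathcal R^*=\inf_\rho\mathcal R(\rho).
\]

\begin{cor}\label{cor_minimax}
Fix $\alpha\in(0,1)$ and $\beta\in[\alpha,1]$. Let $s\ge1$ and $d$ depend on $n$, with $n/s\to\infty$ and $d/n\to\infty$. Then
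\[
\limsup\frac{\mathcal R(\pi_{n,\beta})}{\mathcal R^*}\le1+\limsup\frac{\log(n/s)}{\log(d/s)}\le2 .
\]
If moreover $\log(n/s)=o(\log(d/s))$, the following statements hold.
\begin{enumerate}
\item[(i)] We have
\[
\mathcal R^*\sim\mathcal R(\pi_{n,\beta})\sim\frac1{1-\alpha}\min\left\{\frac{s\log(d/s)}n,\ \alpha\log2\right\}.
\]
\item[(ii)] For $1\le t=o(n)$, the minimax value of the $(1-e^{-t})$-quantile of $\int D_\alpha\,\dd\rho$ is asymptotic to $\psi_n(t)$, and $\pi_{n,\beta}$ attains it asymptotically.
\item[(iii)] If $s\log(d/s)=o(n)$, the minimax risk for the loss $H^2$ is asymptotic to $2s\log(d/s)/n$, and $\pi_{n,\beta}$ with $\alpha=1/2$ attains it asymptotically.
\end{enumerate}
\end{cor}

\begin{rmk}
The conditions for (i) hold for every $s=o(n)$ if $d$ grows faster than every power of $n$, for instance if $d=\exp(n^a)$ with $a>0$. They also hold if $d=n^b$ with $b>1$, provided that $s=o(n)$ and $s=n^{1-o(1)}$. The prior does not involve $s$, so adaptation to the sparsity has no first-order cost.
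\end{rmk}

\subsection*{Result in the misspecified case}

Suppose now that the observations are i.i.d.\ from an arbitrary law $P$ on $\R^d\times\{-1,1\}$. Let $Q$ be the marginal law of $X$, and define $P_\theta$ from this $Q$.

\begin{thm}\label{thm_miss}
For $\alpha\in(0,1)$, $\beta\in[\alpha,1]$ and every $P$,
\[
\E\int D_\alpha(P_\theta,P)\,\post\le
\inf_{\|\vartheta\|_0\le n\wedge d}\frac{\alpha n\,\mathcal K(P,P_\vartheta)+\Lambda_{\|\vartheta\|_0}}{(1-\alpha)(n-K)} .
\]
\end{thm}

This removes the moment and norm conditions from the oracle inequality of \cite{mai}. The price is a factor $n/(n-K)\le4/3$ on the approximation term.

\section{Misclassification excess risk bounds}\label{sc_class}

We return to the well-specified model. With $\operatorname{sign}(0)=1$, the excess risk of the linear classifier with coefficient $\theta$ is
\[
\mathcal E(\theta)=P_{\theta_0}\big(Y\ne\operatorname{sign}(X^\top\theta)\big)-P_{\theta_0}\big(Y\ne\operatorname{sign}(X^\top\theta_0)\big).
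\]
We use the margin condition of \cite{tsybakov}.

\begin{asm}\label{asm_margin}
There are $C>0$ and $\gamma\ge0$ such that $Q\big(|\sigma(X^\top\theta_0)-1/2|\le u\big)\le Cu^\gamma$ for all $u>0$.
\end{asm}

\begin{thm}\label{thm_class}
In the setting of Theorem \ref{thm_main} and under Assumption \ref{asm_margin}, with probability at least $1-e^{-t}$,
\[
\int\mathcal E(\theta)\,\post\le2(C+1)\,h_n(t)^{\frac{\gamma+1}{\gamma+2}} .
\]
\end{thm}

\begin{rmk}
Assumption \ref{asm_margin} always holds with $C=1$ and $\gamma=0$, so the bound $4\sqrt{h_n(t)}$ needs only sparsity. The exponent is the one found in \cite{abramovich,mai}. Here it is obtained with an exponential deviation bound and with constants free of the scale of $X$ and $\theta_0$.
\end{rmk}

\section{Discussion and Conclusion}\label{sc_disc}

Uniform priors on the success probabilities of a few randomly chosen observations give a fractional posterior that concentrates for every design and every sparse signal. Its rate is minimax when $d\ge n$. Its constant is minimax under the conditions of Corollary \ref{cor_minimax}(i).

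Several questions remain. We do not claim that the term $s\log(n/s)$ is necessary. It causes the gap of at most two in Corollary \ref{cor_minimax}, and it dominates the bound when $d$ is much smaller than $n$. The lower bound concerns estimators with values in the logistic model and a worst case over unknown designs. Smaller constants may be possible for particular designs or for predictors outside the model. Finally, $\pi_{n,\beta}$ is a mixture of log-concave laws, one for each pair $(S,I)$, but the number of components is large and we give no guarantee on sampling time.

\appendix
\section{Proofs}\label{sc_proofs}

We write $\mu=\sum_{k=0}^K2^{-k-1}\pi_k$. This measure depends on the covariates and has total mass at most one. The lemmas used below are proved in Section \ref{sc_lemmas}.

\subsection{Proofs of Section \ref{sc_conc}}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Lemma \ref{lem_dom} with $\vartheta=\theta_0$ gives
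\[
\post\le e^{\Lambda_s}\{L_n(\theta)/L_n(\theta_0)\}^\alpha\mu(\dd\theta).
\]
Lemma \ref{lem_moment} with $P=P_{\theta_0}$ then gives \eqref{eq_expmoment}. Put
\[
\Delta=(1-\alpha)(n-K)\int D_\alpha(P_\theta,P_{\theta_0})\,\post .
\]
Jensen's inequality under the posterior yields $\E e^\Delta\le e^{\Lambda_s}$. Hence $\Prob(\Delta>\Lambda_s+t)\le e^{-t}$ and $\E\Delta\le\Lambda_s$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_hellinger}]
We have $H^2=2(1-e^{-D_{1/2}/2})\le D_{1/2}$. By \cite{vanerven}, $D_{1/2}\le D_\alpha$ for $\alpha\ge1/2$, and $D_{1/2}\le\frac{1-\alpha}\alpha D_\alpha$ for $\alpha\le1/2$. Now apply Theorem \ref{thm_main}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
We arrange that many wrong covariates classify the sample perfectly, as in the classical examples showing that the Occam bound is tight \cite{langford}. We also give the covariates random magnitudes on widely separated scales, so that combining them linearly does not help.

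Let $\delta=\eta^2/16$, $m=\lfloor d/s\rfloor$ and
\[
r_*=\frac{s\log(\delta m)}{(1+\delta)n}.
\]
Since $1/(1+\delta)>1-\delta$, we can choose $M=M(\eta)$ such that $n\wedge d\ge Ms$ implies
\[
r_*\ge(1-\delta)\frac{s\log(d/s)}n>0
\qquad\text{and}\qquad
\frac s{\delta^2n}\le\delta .
\]
Put $r=\min\{r_*+t/n,\ \alpha\log2\}$ and $q=e^{-r}$. Then
\begin{equation}\label{eq_r}
r\ge(1-\delta)(1-\alpha)\psi_n(t),\qquad q\ge2^{-\alpha}>1/2 .
\end{equation}
Write $r=r_0+r_1$ with $0\le r_0\le t/n$ and $0\le r_1\le r_*$.

\medskip\noindent\emph{Step 1: the family of models.}
Take disjoint blocks $\mathcal B_1,\dots,\mathcal B_s\subset[d]$ of size $m$, and let $j=(j_1,\dots,j_s)$ with $j_b\in\mathcal B_b$. Let $T$ and $\lambda$ be large constants, chosen below. Draw independently:
\begin{itemize}
\item a block index $B$, uniform on $[s]$;
\item magnitudes $W_l$, $l\in[d]$, with $\log W_l$ uniform on $[0,T]$;
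\item signs $\xi_l\in\{-1,1\}$, $l\in[d]$, with $\Prob(\xi_l=1)=e^{-r_1}$;
\item a variable $G\in\{0,1\}$ with $\Prob(G=1)=e^{-r_0}$.
\end{itemize}
Set $X_l=0$ for $l\notin\mathcal B_B$, and $X_{j_B}=W_{j_B}$. For the other $l\in\mathcal B_B$, set $X_l=\xi_lW_l$ if $G=1$ and $X_l=-W_l$ if $G=0$. Given $(B,W)$, each of these other coordinates is positive with probability $q$.

Let $Q_j$ be the law of $X$, and let $\theta^j=\lambda\sum_be_{j_b}$. Under $Q_j$ we have $X^\top\theta^j\ge\lambda$. In the model $(Q_j,\theta^j)$, the label $-1$ therefore has conditional probability at most $e^{-\lambda}$.

\medskip\noindent\emph{Step 2: the loss of an arbitrary vector.}
Fix $\theta\in\R^d$ and put $a_l=|\theta_l|W_l$. Let $J$ be the smallest index that maximizes $a_l$ over $\mathcal B_B$, and put $w_\theta(l)=\Prob(J=l)$. These weights do not depend on $j$, and they sum to $1/s$ over each block. Let
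\[
\omega_j(\theta)=\sum_{b=1}^sw_\theta(j_b)=\Prob(J=j_B).
\]
We claim that, for all large enough $T$ and $\lambda$, simultaneously for all $\theta$ and $j$,
\begin{equation}\label{eq_affinity}
e^{-(1-\alpha)D_\alpha(P_\theta,P_{\theta^j})}\le q+(1-q)\,\omega_j(\theta)+\delta r/2,
\end{equation}
where the divergence is computed with the design $Q_j$.

The left-hand side is at most $\E\,\sigma(X^\top\theta)^\alpha+e^{-(1-\alpha)\lambda}$. Fix $R>m$. Call $(B,W)$ \emph{regular} if none of the nonzero $a_l$, $l\in\mathcal B_B$, and no ratio of two of them with distinct indices, lies in $[1/R,R]$. There are at most $m^2$ such conditions, and each fails with probability at most $2\log(R)/T$, whatever $\theta$ is.

For regular $(B,W)$ there are two cases.
\begin{itemize}
\item If $a_J<1/R$, then $\sigma(X^\top\theta)\le\sigma(m/R)$.
\item If $a_J>R$, then $a_l<a_J/R$ for all other $l\in\mathcal B_B$. Hence $\theta_JX_J<0$ implies $X^\top\theta\le m-R$. If also $J\ne j_B$, the conditional probability that $\theta_JX_J>0$ is $q$ or $1-q$, and so is at most $q$.
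\end{itemize}
Thus, for regular $(B,W)$ with $J\ne j_B$,
\[
\E\big[\sigma(X^\top\theta)^\alpha\,\big|\,B,W\big]\le
\max\big\{\sigma(m/R)^\alpha,\ q+\sigma(m-R)^\alpha\big\}=:q+\zeta_R .
\]
Since $q\ge2^{-\alpha}$, we have $0\le\zeta_R\to0$ as $R\to\infty$. In all other cases we bound $\sigma^\alpha$ by one. The left-hand side of \eqref{eq_affinity} is therefore at most
\[
q+(1-q)\omega_j(\theta)+\zeta_R+\frac{2m^2\log R}T+e^{-(1-\alpha)\lambda}.
\]
Choosing first $R$, and then $T$ and $\lambda$, proves the claim. We also take $\lambda$ so large that $ne^{-\lambda}\le\delta e^{-t}$.

Take logarithms in \eqref{eq_affinity}. Use $\log(1+x)\le x$, $1/q\le2$, and $(1-q)/q=e^r-1\le2r$, which holds because $r\le\log2$. This gives
\begin{equation}\label{eq_losslower}
(1-\alpha)D_\alpha(P_\theta,P_{\theta^j})\ge r\{1-\delta-2\omega_j(\theta)\}.
\end{equation}

\medskip\noindent\emph{Step 3: the sample does not identify $j$.}
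Draw $j$ uniformly from $\prod_b\mathcal B_b$, and then draw the sample from the model $(Q_j,\theta^j)$. Let $A$ be the event that $G=1$ in all $n$ observations. It is independent of $j$ and of all block indices, magnitudes and signs $\xi_l$, and $\Prob(A)=e^{-nr_0}\ge e^{-t}$. Let $\bar\rho$ be the output of $\rho$ when every label is replaced by $+1$. It is a function of $X_1,\dots,X_n$ alone.

Let $n_b$ be the number of observations with block index $b$. Let $C_b$ be the set of $l\in\mathcal B_b$ such that coordinate $l$ is positive in all these observations. Let $N_+$ and $N_-$ count the positive and negative entries of the design matrix. Given $A$, $j$, the block indices and the magnitudes, the observed sign pattern has probability
\[
e^{-r_1(N_+-n)}(1-e^{-r_1})^{N_-}\prod_{b=1}^s\mathbf 1\{j_b\in C_b\}.
\]
Hence, given $A$ and $X_1,\dots,X_n$, the index $j_b$ is uniform on $C_b$. It follows that
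\[
\E\Big[\int\omega_j\,\dd\bar\rho\ \Big|\ A\Big]\le\frac1s\sum_{b=1}^s\E\Big[\frac1{|C_b|}\ \Big|\ A\Big].
\]
Given $A$ and $n_b$, the variable $|C_b|-1$ is binomial with parameters $m-1$ and $p=e^{-r_1n_b}$. Thus
\[
\E\Big[\frac1{|C_b|}\ \Big|\ A,n_b\Big]=\frac{1-(1-p)^m}{mp}\le\frac{e^{r_1n_b}}m .
\]
This is at most $\delta$ when $n_b\le(1+\delta)n/s$. By Chebyshev's inequality, the opposite event has probability at most $s/(\delta^2n)\le\delta$. So $\E[\int\omega_j\,\dd\bar\rho\,|\,A]\le2\delta$, and Markov's inequality gives
\[
\Prob\Big(\int\omega_j\,\dd\bar\rho\le\sqrt\delta\Big)\ge(1-2\sqrt\delta)e^{-t}.
\]
The probability that some label equals $-1$ is at most $\delta e^{-t}$. Outside that event, $\rho=\bar\rho$. Since these probabilities are averages over $j$, there is a fixed $j$ such that, in the model $(Q_j,\theta^j)$,
\begin{equation}\label{eq_omega}
\Prob\Big(\int\omega_j(\theta)\,\rho(\dd\theta|Z_1^n)\le\sqrt\delta\Big)\ge(1-3\sqrt\delta)e^{-t}\ge(1-\eta)e^{-t}.
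\end{equation}
On this event, \eqref{eq_r} and \eqref{eq_losslower} give
\[
\int D_\alpha(P_\theta,P_{\theta^j})\,\rho(\dd\theta|Z_1^n)\ge(1-\delta)(1-\delta-2\sqrt\delta)\psi_n(t)\ge(1-\eta)\psi_n(t).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_minimax}]
By \eqref{eq_K}, $K=o(n)$. Put
\[
\kappa_n=\frac{\varphi(s)}{s\log(d/s)}=1+\frac{\log(n/s)}{\log(d/s)}+o(1).
\]
Both $s\log(d/s)$ and $\alpha n\log2$ tend to infinity. So, for $0\le t=o(n)$,
\[
\varepsilon_n(t)\le(1+o(1))\,\kappa_n\psi_n(t).
\]
Theorem \ref{thm_main} gives $\mathcal R(\pi_{n,\beta})\le\varepsilon_n(0)$. Theorem \ref{thm_lower} with $t=0$ gives $\mathcal R^*\ge(1-\eta)^2\psi_n(0)$ for every fixed $\eta$ and all large $n$. This proves the first assertion and (i).

For (ii), the upper bound is \eqref{eq_main}. For the lower bound, apply Theorem \ref{thm_lower} at level $t-1$ with $\eta<1/2$. Then $(1-\eta)e^{-(t-1)}>e^{-t}$, and $\psi_n(t-1)\sim\psi_n(t)$.

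For (iii), the upper bound is Corollary \ref{cor_hellinger}. For the lower bound, take $\alpha=1/2$ and $t=0$ in the preceding proof. Inequality \eqref{eq_affinity} becomes
\[
H^2(P_\theta,P_{\theta^j})\ge2(1-e^{-r})\{1-\omega_j(\theta)\}-\delta r .
\]
By \eqref{eq_omega}, the minimax risk is at least $(1-3\sqrt\delta)\{2(1-e^{-r})(1-\sqrt\delta)-\delta r\}$. Here $r\to0$, and $r\ge(1-\delta)s\log(d/s)/n$ for large $n$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_miss}]
Fix $\vartheta$ with $s=\|\vartheta\|_0\le n\wedge d$ and $\mathcal K(P,P_\vartheta)<\infty$. Let $L_n^P$ and $V$ be as in Lemma \ref{lem_moment}. Jensen's inequality and Lemma \ref{lem_dom} give
\[
(1-\alpha)(n-K)\int D_\alpha(P_\theta,P)\,\post
\le\Lambda_s+\alpha\log\frac{L_n^P}{L_n(\vartheta)}+\log V .
\]
The middle term has expectation $\alpha n\mathcal K(P,P_\vartheta)$. The last is at most $V-1$, whose expectation is at most zero.
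\end{proof}

\subsection{Lemmas}\label{sc_lemmas}

The first lemma is the key step of the upper bound. It is related to the bound $\sum_{l\le k}\binom nl$ on the logistic Shtarkov sum, obtained in \cite{chardon} from hyperplane arrangements, and to the regret bounds of \cite{qian}. We need a pointwise inequality for an explicit mixture of logistic models, valid for every power $\beta\in(0,1]$.

\begin{lemma}\label{lem_vertex}
Let $x_1,\dots,x_n$ span $\R^k$, let $y_1,\dots,y_n\in\{-1,1\}$, and put $L(\theta)=\prod_i\sigma(y_ix_i^\top\theta)$. Let $x_I$ be the matrix with rows $x_i^\top$, $i\in I$. For every $\beta\in(0,1]$ and $\vartheta\in\R^k$,
\[
L(\vartheta)^\beta\le4^k\sum_{|I|=k}|\det x_I|\int_{\R^k}L(\theta)^\beta\prod_{i\in I}\sigma'(x_i^\top\theta)\,\dd\theta .
\]
\end{lemma}

\begin{proof}
Let $N=\{i:y_ix_i^\top\vartheta<0\}$. Put $z_i=-y_ix_i$ for $i\in N$ and $z_i=y_ix_i$ otherwise. Then $m_i:=z_i^\top\vartheta\ge0$ for all $i$. With $g=\sum_{i\in N}z_i$, the identity $\sigma(-u)=e^{-u}\sigma(u)$ gives
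\[
L(\theta)=e^{-g^\top\theta}\prod_{i=1}^n\sigma(z_i^\top\theta).
\]
Define $\ell_i(u)=\sigma(u)/\sigma(m_i)$ and $\mathcal H=\{\theta:g^\top\theta\le g^\top\vartheta\}$. Then
\begin{equation}\label{eq_halfspace}
\prod_{i=1}^n\ell_i(z_i^\top\theta)\le\frac{L(\theta)}{L(\vartheta)},\qquad\theta\in\mathcal H .
\end{equation}

Let $\tau_1,\dots,\tau_n$ be independent, with distribution functions $F_i=\min(1,\ell_i^2)$. Then $\tau_i\le m_i$ almost surely, and $\tau_i$ has density
\[
f_i(u)=\frac{2\ell_i(u)\sigma'(u)}{\sigma(m_i)}\,\mathbf 1\{u\le m_i\}.
\]
We have $\sigma(m_i)\ge1/2$, and $\ell_i(u)\le1$ exactly when $u\le m_i$. Therefore, on all of $\R$,
\begin{equation}\label{eq_Ff}
F_i\le\ell_i^\beta,\qquad f_i\le4\sigma'\,\ell_i^\beta .
\end{equation}

Consider the random polyhedron $\mathcal C=\{\theta:z_i^\top\theta\ge\tau_i\text{ for all }i\}$. It contains $\vartheta$. It contains no line, because the $z_i$ span $\R^k$. On $\mathcal C$, the function $g^\top\theta$ is bounded below by $\sum_{i\in N}\tau_i$. By the fundamental theorem of linear programming, its minimum over $\mathcal C$ is attained at a vertex; this includes the case $g=0$. That vertex belongs to $\mathcal H$, and it equals $z_I^{-1}\tau_I$ for some $I$ with $|I|=k$ and $z_I$ invertible.

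Apply a union bound over such $I$, condition on $\tau_I$, and substitute $\tau_I=z_I\theta$. We obtain
\[
1\le\sum_{I:\,\det z_I\ne0}\Prob\big(z_I^{-1}\tau_I\in\mathcal C\cap\mathcal H\big)
=\sum_{|I|=k}|\det z_I|\int_{\mathcal H}\prod_{i\in I}f_i(z_i^\top\theta)\prod_{i\notin I}F_i(z_i^\top\theta)\,\dd\theta .
\]
By \eqref{eq_Ff} and \eqref{eq_halfspace}, the integrand is at most
$4^k\{L(\theta)/L(\vartheta)\}^\beta\prod_{i\in I}\sigma'(z_i^\top\theta)$.
Since $\sigma'$ is even and $|\det z_I|=|\det x_I|$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem_dom}
Let $\alpha\in(0,1)$ and $\beta\in[\alpha,1]$. For every sample and every $\vartheta$ with $\|\vartheta\|_0\le s\le n\wedge d$, we have the inequality of measures
\[
\post\le e^{\Lambda_s}\left(\frac{L_n(\theta)}{L_n(\vartheta)}\right)^\alpha\mu(\dd\theta).
\]
\end{lemma}

\begin{proof}
Let
\[
\mathcal Z=\sum_{k=0}^K2^{-k-1}e^{-(\beta/\alpha-1)\varphi(k)}\int L_n^\beta\,\dd\pi_k>0 .
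\]
We first show that
\begin{equation}\label{eq_evidence}
L_n(\theta)^\beta\le2\mathcal Z\,e^{(\beta/\alpha)\varphi(k)}
\qquad\text{whenever }\|\theta\|_0\le k\le K .
\end{equation}
Let $l\le k$ be the rank of the columns of the design matrix indexed by the support of $\theta$, and let $S$ index a basis among these columns. Some vector supported in $S$ has the same linear predictors on the sample as $\theta$, and hence the same likelihood. If $l\ge1$, Lemma \ref{lem_vertex} on $\R^S$ gives
\[
L_n(\theta)^\beta\le4^l\sum_{|I|=l}\int L_n^\beta\,\dd\pi_{S,I}\le4^l\binom nl\binom dl\int L_n^\beta\,\dd\pi_l .
\]
If $l=0$, the outer inequality still holds, since then $L_n(\theta)=L_n(0)$. By the definition of $\mathcal Z$ and \eqref{eq_count}, the right-hand side is at most $2\mathcal Ze^{(\beta/\alpha)\varphi(l)}$. As $\varphi$ is increasing, \eqref{eq_evidence} follows.

The measure $\pi_k$ is carried by vectors with $\|\theta\|_0\le k$. For such a vector, \eqref{eq_evidence} says that
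\[
u:=\frac{L_n(\theta)^\beta e^{-(\beta/\alpha)\varphi(k)}}{2\mathcal Z}\le1 .
\]
Hence $u\le u^{\alpha/\beta}$, and
\[
\frac{e^{-(\beta/\alpha-1)\varphi(k)}L_n(\theta)^\beta}{\mathcal Z}=2e^{\varphi(k)}u
\le2e^{\varphi(k)}u^{\alpha/\beta}=\frac{2L_n(\theta)^\alpha}{(2\mathcal Z)^{\alpha/\beta}} .
\]
Multiplying by $2^{-k-1}\pi_k(\dd\theta)$ and summing over $k$, we get
\[
\post\le2(2\mathcal Z)^{-\alpha/\beta}L_n(\theta)^\alpha\mu(\dd\theta).
\]

It remains to bound $\mathcal Z$ from below. Taking $\theta=0$ and $k=0$ in \eqref{eq_evidence} gives
\[
(2\mathcal Z)^{\alpha/\beta}\ge2^{-\alpha n}\ge2^{-\alpha n}L_n(\vartheta)^\alpha .
\]
If $s\le K$, then \eqref{eq_evidence} also gives $(2\mathcal Z)^{\alpha/\beta}\ge e^{-\varphi(s)}L_n(\vartheta)^\alpha$. If $s>K$, then $\varphi(s)>n>\alpha n\log2$, so the first bound suffices. In both cases $2(2\mathcal Z)^{-\alpha/\beta}\le e^{\Lambda_s}L_n(\vartheta)^{-\alpha}$.
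\end{proof}

The last lemma is the standard exponential identity for fractional likelihoods \cite{zhang,bpy}. We apply it after setting aside the observations used by each component of the prior, as in PAC-Bayesian sample compression \cite{laviolette}.

\begin{lemma}\label{lem_moment}
Let the sample be i.i.d.\ from a law $P$ with marginal $Q$ and conditional probabilities $p(y|x)$. Put $L_n^P=\prod_ip(Y_i|X_i)$ and
\[
V=\int e^{(1-\alpha)(n-K)D_\alpha(P_\theta,P)}\left(\frac{L_n(\theta)}{L_n^P}\right)^\alpha\mu(\dd\theta).
\]
Then $\E V\le1$.
\end{lemma}

\begin{proof}
The measure $\mu$ is a combination of $\delta_0$ and the $\pi_{S,I}$, with deterministic weights whose sum is at most one. It is enough to treat one component; for $\delta_0$ we take $I=\emptyset$.

Condition on $(X_i)_{i\in I}$. This fixes $\pi_{S,I}$, whose mass is at most one. For fixed $\theta$, the factors $\{p_\theta(Y_i|X_i)/p(Y_i|X_i)\}^\alpha$ remain independent. For $i\notin I$, the factor has mean $e^{-(1-\alpha)D_\alpha(P_\theta,P)}$. For $i\in I$, its conditional mean is
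\[
\sum_{y}p_\theta(y|X_i)^\alpha p(y|X_i)^{1-\alpha}\le1,
\]
by H\"older's inequality. Since $n-|I|\ge n-K$ and $D_\alpha\ge0$, the integrand has conditional mean at most one for every $\theta$. Tonelli's theorem completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sc_class}}

\begin{proof}[\bf Proof of Theorem \ref{thm_class}]
We use the standard comparison argument under a margin condition. Write $p=\sigma(X^\top\theta)$ and $p_0=\sigma(X^\top\theta_0)$. Then $\mathcal E(\theta)$ is the $Q$-integral of $2|p_0-1/2|$ over the set where the two classifiers disagree. On that set, $|p_0-1/2|\le|p-p_0|$. Splitting according to whether $|p_0-1/2|\le u$ gives, for every $u>0$,
\[
\mathcal E(\theta)\le2Cu^{\gamma+1}+\frac2u\int(p-p_0)^2\,\dd Q\le2Cu^{\gamma+1}+\frac2uH^2(P_\theta,P_{\theta_0}).
\]
The last step holds because $|p-p_0|$ is at most the Hellinger distance between the corresponding Bernoulli laws. Integrate with respect to the posterior, apply Corollary \ref{cor_hellinger}, and take $u=h_n(t)^{1/(\gamma+2)}$.
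\end{proof}

\end{document}
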